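# Optimal Smoothness of Right Inverses for Prox-regular Multifunctions in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F$ be a closed multifunction between Hilbert spaces $X$ and $Y$ which is prox-regular and metrically regular at $(a,b)$. We determine how smoothly a solution of $y\in F(x)$, with $x$ near $a$, can be chosen as a function of $y$ near $b$. If $\dim X<\infty$ or $\dim Y=1$, there is a local right inverse of class $C^{1,1}$, and in general none of class $C^2$. If $\dim X=\infty$ and $2\le\dim Y<\infty$, there is one whose derivative has modulus of continuity $O(r(\log\frac1r)^{1/2})$, and the exponent $1/2$ cannot be lowered. If both spaces are infinite dimensional, all right inverses may be nowhere Fréchet differentiable. We also extend Ilmanen's insertion lemma to bounded weakly convex multifunctions from a Hilbert space into $\mathbb R^n$, and show that it fails from $\mathbb R^2$ into $\ell^2$.

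*Keywords:* metric regularity, prox-regularity, Robinson–Ursescu theorem, smooth selection, Ilmanen's lemma

*MSC:* 49J53, 49J52, 54C65, 90C31

## 1. Introduction

Prox-regularity is a one-sided second order condition shared by convex sets and $C^{1,1}$ manifolds (see [12]). Zheng and Ng [18] imposed it on the graph of a multifunction, and studied the generalized equation

$$y\in F(x)\tag{GE}$$

in Hilbert spaces. Their results estimate the distance to the solution set. The aim of this paper is to decide whether the same hypothesis allows (GE) to be solved smoothly in $y$.

A multifunction $F:X\rightrightarrows Y$ is called metrically regular at $(a,b)\in\mathrm{Gr}(F)$ if, for some $\kappa>0$,

$$d(x,F^{-1}(y))\le\kappa\, d(y,F(x))\quad\text{for all }(x,y)\text{ near }(a,b).\tag{1.1}$$

When the graph is closed and convex, the Robinson–Ursescu theorem [14, 16] says that (1.1) holds exactly when $b\in\operatorname{int}F(X)$. Its prox-regular counterpart is the following part of [18, Theorem 4.1].

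**Result I.** *Let $F$ be a closed multifunction between Hilbert spaces, prox-regular at $(a,b)$. There are $\sigma,\delta>0$ such that $F$ is metrically regular at $(a,b)$ if and only if $B(b,\beta)\subset F(B(a,\gamma))$ for some $\gamma\in(0,\delta/3)$ and $\beta\in(0,\delta)$ with $\beta>\sigma(4\gamma^2+\beta^2)$.*

For a smooth map between Hilbert spaces, metric regularity also gives a smooth local right inverse. Here a *right inverse* of $F$ on a set $V$ is a map $s:V\to X$ with $y\in F(s(y))$ for all $y\in V$. For a prox-regular multifunction the usual proof is unavailable, since there is no derivative to invert, and the solution sets may be nonconvex, have cusps and change dimension.

Several special cases are understood. Dontchev [5] obtained continuous and calm right inverses of metrically regular maps whose inverses have locally closed convex values. For a convex graph and $\dim Y<\infty$ there are local affine right inverses [17, Theorem 4]. In finite dimensions, a single-valued Lipschitz inverse with prox-regular graph is locally $C^{1,1}$, because manifolds of positive reach are $C^{1,1}$ (see [11, 13]). Fefferman, Israel and Luli [7] reduced the existence of $C^{1,1}$ selections of convex-valued maps between Euclidean spaces to a condition on finite subsets, with constants depending on both dimensions. The result closest to ours is Ilmanen's lemma [9] (see also [6]), in the Hilbert space form given by Bernard [3].

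**Result II.** *Let $g_1\le g_2$ be bounded functions on a Hilbert space such that $g_1+\sigma\|\cdot\|^2$ is convex and $g_2-\sigma\|\cdot\|^2$ is concave. Then some $C^{1,1}$ function lies between $g_1$ and $g_2$.*

Result II corresponds to $X=\mathbb R$ and $F^{-1}(y)=[g_1(y),g_2(y)]$, and its proofs use the order of the real line. We treat every pair of nonzero Hilbert spaces. Put

$$\omega_\beta(r):=r\big(\log(e+1/r)\big)^\beta\quad(r>0,\ 0\le\beta\le 1/2),\qquad\omega_\beta(0):=0.$$

For closed multifunctions that are prox-regular and metrically regular at $(a,b)$, Theorems 5.1 and 5.2 give the following classification.

| Dimensions | A local right inverse always exists | In general none exists |
|---|---|---|
| $\dim X<\infty$ or $\dim Y=1$ | of class $C^{1,1}$ | of class $C^2$ |
| $\dim X=\infty$, $2\le\dim Y<\infty$ | with derivative of modulus $O(\omega_{1/2})$ | with derivative of modulus $O(\omega_\beta)$, $\beta<1/2$ |
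| $\dim X=\dim Y=\infty$ | – | that is Fréchet differentiable at some point |

The right inverses take values arbitrarily close to $a$, although $s(b)=a$ cannot be required. With their natural bounds, they characterize metric regularity.

Section 3 converts (GE) into a weakly convex equation that is metrically subregular, uniformly in $y$. Section 4 solves such equations smoothly, and Section 5 contains the main theorems.

## 2. Preliminaries

All spaces are real Hilbert spaces. We write $B_X$ for the closed unit ball and $B(x,r)$ for an open ball. A closed set $S$ is *prox-regular* at $z_0\in S$ if there are $\sigma,\delta>0$ such that

$$\langle u^*,z-u\rangle\le\sigma\|z-u\|^2$$

for all $z,u\in S\cap B(z_0,\delta)$ and all $u^*$ of norm at most one in the Clarke normal cone $N_c(S,u)$. A closed multifunction is prox-regular at a point if its graph is; this is equivalent to [18, Definition 3.1(b)].

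We call $G:Y\rightrightarrows X$ *weakly convex with constant $\sigma$* if

$$(1-t)G(y)+tG(y')\subset G((1-t)y+ty')+\sigma t(1-t)\|y-y'\|^2B_X$$

for all $y,y'\in Y$ and $t\in[0,1]$. By [18, Proposition 3.5], a closed weakly convex multifunction is prox-regular at each point of its graph. Hence so is its inverse.

For points $z_j$ and finitely many convex weights $\lambda_j$, write $\bar z=\sum\lambda_jz_j$ and

$$\operatorname{Var}(z)=\sum\lambda_j\|z_j-\bar z\|^2=\min_c\sum\lambda_j\|z_j-c\|^2 .$$

A function $f$ on $Y\times X$ is *$(\sigma,\rho)$-convex* if $f(y,x)+\sigma\|y\|^2+\rho\|x\|^2$ is convex, that is, if

$$f(\bar y,\bar x)\le\sum\lambda_jf(y_j,x_j)+\sigma\operatorname{Var}(y)+\rho\operatorname{Var}(x).\tag{2.1}$$

For a $C^{1,1}$ map $u$ on $Y$, let $[u]$ be the Lipschitz constant of $u'$. Taylor's formula gives

$$\Big\|\sum\lambda_ju(y_j)-u(\bar y)\Big\|\le[u]\operatorname{Var}(y),\qquad\|u'\|_\infty\le2\|u\|_\infty+[u].\tag{2.2}$$

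**Lemma 2.1.** *Let $S$ be prox-regular at $z_0$. On some ball about $z_0$ there is a $2$-Lipschitz function $\phi$ such that $\frac12d(\cdot,S)\le\phi\le d(\cdot,S)$ and $\phi+\sigma\|\cdot\|^2$ is convex for some $\sigma>0$.*

*Proof.* By [18, Proposition 3.3], there are $\sigma,\delta>0$ such that

$$\langle u^*,z-u\rangle-\sigma\|z-u\|^2\le d(z,S)$$

for $z\in B(z_0,\delta)$, $u\in S\cap B(z_0,\delta)$ and $u^*\in N_c(S,u)$ with $\|u^*\|\le1$. We may assume $\sigma\delta\le1/4$. Let $\phi(z)$ be the positive part of the supremum of the left side over these $u,u^*$. Only the lower bound needs proof.

For $z\in B(z_0,\delta/3)\setminus S$, [18, Proposition 2.1] provides $u\in S$ and a unit vector $u^*\in N_c(S,u)$ with

$$\tfrac34\|z-u\|\le\min\{\langle u^*,z-u\rangle,d(z,S)\}.$$

Then $\|z-u\|<4\delta/9$, so $u\in B(z_0,\delta)$ and $\phi(z)\ge(\frac34-\sigma\delta)\|z-u\|\ge\frac12d(z,S)$. ∎

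The next lemma is Result II with a variable tolerance. Its proof follows the envelope constructions of [3, 6, 10].

**Lemma 2.2.** *Let $k:Y\to\mathbb R$ be bounded, $\eta:Y\to[0,\infty)$ and $M>0$. Suppose that*

$$\Big|\sum\lambda_jk(y+z_j)-k(y)\Big|\le\eta(y)+M\operatorname{Var}(z)\quad\text{whenever }y\in Y\text{ and }\bar z=0.$$

*Then there is a $C^{1,1}$ function $u$ with $|u-k|\le\eta$ and $[u]\le6M$.*

*Proof.* Taking extrema over all finite convex combinations with $\bar z=0$, define

$$v(y)=\inf\Big\{\sum\lambda_jk(y+z_j)+M\operatorname{Var}(z)\Big\},\qquad u(y)=\sup\Big\{\sum\lambda_jv(y+z_j)-M\operatorname{Var}(z)\Big\}.$$

Both functions are bounded, $k-\eta\le v\le k$, and $v\le u\le k+\eta$.

The function $v+M\|\cdot\|^2$ is the convex envelope of $k+M\|\cdot\|^2$. Hence $h:=u+M\|\cdot\|^2$ is a supremum of convex functions. It is locally bounded, and therefore continuous. Also, $u-M\|\cdot\|^2$ is the concave envelope of $v-M\|\cdot\|^2$, so $2M\|\cdot\|^2-h$ is convex. A continuous convex function with this property has a $4M$-Lipschitz gradient [2, Theorem 18.15]. Thus $[u]\le6M$. ∎

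We shall twice need an error bound for a sublevel set intersected with a ball.

**Lemma 2.3.** *Let $A\ge1$, $0<R\le1$ and $0\le\rho\le1/(18A)$. Let $\Omega\supset RB_E$ be a convex subset of a Hilbert space $E$, let $\phi+\rho\|\cdot\|^2$ be a finite convex function on $\Omega$, and let $D=\{v\in\Omega:\phi(v)\le\chi\}$. Suppose that*

*(a) $D$ contains a point $v_0$ with $\|v_0\|\le R/2$;*

*(b) for each $v\in RB_E\setminus D$ there is $v'\in D$ with $\|v-v'\|\le\min\{2,A(\phi(v)-\phi(v'))\}$.*

*Then $d(v,D\cap RB_E)\le16A(\phi(v)-\chi)_+$ for all $v\in RB_E$.*

*Proof.* Let $v\in RB_E\setminus D$ and $\delta=\phi(v)-\chi$. Take $v'$ from (b) and put $\delta'=\phi(v)-\phi(v')$. For $t\in[0,1]$,

$$\phi(v+t(v'-v))\le\phi(v)-t\delta'+2A\rho t\delta'\le\phi(v)-t\delta'/2.$$

The choice $t=\min\{1,2\delta/\delta'\}$ shows that

$$\text{each }v\in RB_E\text{ is within }2A(\phi(v)-\chi)_+\text{ of some point of }D.\tag{2.3}$$

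If $8A\delta\ge R$, then $\|v-v_0\|\le12A\delta$ and we are done. Otherwise put $t=8A\delta/R$ and $v_1=v+t(v_0-v)$. Then

$$\|v_1\|\le R-tR/2,\qquad\phi(v_1)\le\chi+\delta+\tfrac94\rho tR^2.$$

By (2.3), some $v_2\in D$ satisfies $\|v_2-v_1\|\le2A\delta+\frac92A\rho tR\le tR/2$. Thus $v_2\in RB_E$ and $\|v_2-v\|\le2tR=16A\delta$. ∎

For a nonempty compact convex set $Q\subset\mathbb R^n$, let $w_i(Q)$ be its width in the coordinate direction $e_i$, and let $w(Q)=\max_iw_i(Q)$. The Steiner point $\operatorname{st}(Q)$ lies in the relative interior of $Q$, commutes with translations and dilations, and is Lipschitz for the Hausdorff distance $d_H$ (see [15]).

**Lemma 2.4.** *There is $\gamma=\gamma(n)\in(0,1/2]$ such that, if $w_i(Q)\ge w(Q)/2>0$, then for both signs*

$$\max_{x\in Q}\ \pm\langle x-\operatorname{st}(Q),e_i\rangle\ge2\gamma w(Q).$$

*Proof.* Normalize so that $\operatorname{st}(Q)=0$ and $w(Q)=1$. The sets in question then form a compact family, by Blaschke's selection theorem. Each maximum is continuous in $Q$. It is positive because $0$ is a relative interior point of $Q$ and $w_i(Q)>0$. ∎

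## 3. Uniform error bounds for a prox-regular multifunction

It is important to measure the failure of convexity separately in $y$ and in $x$, since only the latter becomes small after localization.

**Definition 3.1.** Let $K\ge1$ and $0\le\rho\le1$. A function $f:Y\times X\to[0,\infty)$ is *$(K,\rho)$-admissible* if

(A1) $f$ is $(K,\rho)$-convex;

(A2) $f(y,\cdot)$ is $K$-Lipschitz for each $y$;

(A3) for each $y$, the set $Z(y):=\{x:f(y,x)=0\}$ is a nonempty subset of $B_X$, and $d(x,Z(y))\le f(y,x)$ for all $x$.

Such a function is locally bounded, and hence continuous by (A1).

**Proposition 3.1.** *Let $F:X\rightrightarrows Y$ be closed, and prox-regular and metrically regular at $(a,b)$. There are $K\ge1$, $\eta\in(0,1)$ and $t_0>0$ such that, for each $t\in(0,t_0)$, there is a $(K,Kt)$-admissible function whose zero sets satisfy*

$$b+\eta ty\in F(a+tx)\quad\text{if }\|y\|\le1\text{ and }x\in Z(y),\tag{3.1}$$

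$$Z(y)=B_X\quad\text{if }\|y\|\ge2.\tag{3.2}$$

*Proof.* Assume $(a,b)=(0,0)$. For $(x,y)$ and $(x',y')\in\mathrm{Gr}(F)$ near the origin, (1.1) gives $d(x,F^{-1}(y))\le\|x-x'\|+\kappa\|y-y'\|$. Thus

$$d(x,F^{-1}(y))\le(1+\kappa)\,d((x,y),\mathrm{Gr}(F))$$

near the origin. Apply Lemma 2.1 to the graph and multiply by $2(1+\kappa)$. This gives, near the origin, a $(\sigma,\sigma)$-convex function $h(y,x)\ge d(x,F^{-1}(y))$ which vanishes on the graph and is Lipschitz with constant $L=4(1+\kappa)$.

Put $\eta=1/(4L)$ and $G_t(y)=t^{-1}F^{-1}(\eta ty)$. For small $t$, the function $h_t(y,x)=t^{-1}h(\eta ty,tx)$ is defined on $W=B(0,3)\times B(0,3)$. It is $(\sigma t,\sigma t)$-convex and $L$-Lipschitz in $x$, it vanishes exactly when $x\in G_t(y)$, and

$$d(x,G_t(y))\le h_t(y,x)\le\|y\|/4+L\|x\|.\tag{3.3}$$

Let $\chi(y)=4L\,d(y,B_Y)^2$, so that $\chi-4L\|\cdot\|^2$ is concave. Define

$$g(y,x)=\begin{cases}\max\{4L(\|x\|-1)_+,\ h_t(y,x)-\chi(y)\},&(y,x)\in W,\\ 4L(\|x\|-1)_+,&(y,x)\notin W.\end{cases}$$

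By (3.3), the second formula is valid whenever $\|x\|\ge2$ or $\|y\|\ge2$. So $g$ is $(4L+\sigma t,\sigma t)$-convex and $4L$-Lipschitz in $x$, locally and hence globally. Its zero sets lie in $B_X$ and satisfy (3.1) and (3.2).

It remains to prove an error bound, which is clear for $\|y\|\ge2$. For $\|y\|<2$ and $36\sigma t\le1$, apply Lemma 2.3 with $\phi=h_t(y,\cdot)$, $\chi=\chi(y)$, $\Omega=B(0,3)$, $R=1$ and $A=2$. Condition (a) holds because $d(0,G_t(y))<1/2$. For (b), choose $v'\in G_t(y)$ with $\|v-v'\|<\min\{3/2,2\phi(v)\}$; then $v'\in\Omega$ and $\phi(v')=0$.

We obtain $d(x,Z(y))\le32g(y,x)$ on $B_X$. For arbitrary $x$, its projection $x_1$ on $B_X$ satisfies $\|x-x_1\|\le g(y,x)/(4L)$ and $g(y,x_1)\le2g(y,x)$. Hence $d(x,Z(y))\le65g(y,x)$ everywhere. Take $f=65g$, $K=65(4L+\sigma)$ and $t_0\le1/K$ sufficiently small. ∎

## 4. Smooth selections for weakly convex equations

We first consider finitely many unknowns and an arbitrary parameter space. We construct a smooth approximate solution near the centre of $Z(y)$ and then correct it $n$ times. The $i$th correction leaves the $i$th coordinate fixed, so it is a problem with $n-1$ unknowns. It removes the error wherever $Z(y)$ is widest in direction $e_i$. An induction driven by the local size of the constraint sets also underlies [7]. Here no decomposition of $Y$ into cubes is used, and the constants do not depend on $Y$.

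**Theorem 4.1.** *For each integer $n\ge0$ and each $K\ge1$ there are $\rho_n(K)\in(0,1]$ and $M_n(K)<\infty$ with the following property. If $Y$ is any Hilbert space and $f$ is $(K,\rho)$-admissible on $Y\times\mathbb R^n$ with $\rho\le\rho_n(K)$, then $Z$ has a $C^{1,1}$ selection $s$ with $[s]\le M_n(K)$.*

*Proof.* We use induction on $n$, the case $n=0$ being trivial. Below, $C$ denotes constants depending only on $n$ and $K$. We shall impose finitely many upper bounds on $\rho$, also depending only on $n$ and $K$.

Let $w_i(y)$, $w(y)$ and $p(y)$ be the coordinate widths, the largest of them, and the Steiner point of $\operatorname{co}Z(y)$. Thus $w\le2$ and $\operatorname{diam}Z(y)\le\sqrt n\,w(y)$.

*Step 1: variation of the widths.* By (2.1) and (A3),

$$d(\bar x,Z(\bar y))\le f(\bar y,\bar x)\le K\operatorname{Var}(y)+\rho\operatorname{Var}(x)\quad\text{if all }x_j\in Z(y_j).\tag{4.1}$$

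Let $0<t\le1$, and apply this with weights $1-t$ and $t$ to $x\in Z(y)$ and $x'\in Z(y+z/t)$. As $\|x-x'\|$ is bounded,

$$d(x,Z(y+z))\le C\big(t\|x-x'\|+\|z\|^2/t\big).\tag{4.2}$$

Take $t=\|z\|$ when $0<\|z\|\le1$, and use boundedness when $\|z\|>1$. It follows that $Z$ is $C$-Lipschitz for $d_H$. Since $w^2\le2w$, we get

$$\|x-x'\|^2\le C\big(w(y)+\|z\|^2+\|z'\|^2\big)\quad\text{for }x\in Z(y+z),\ x'\in Z(y+z').\tag{4.3}$$

Fix $x'\in Z(y-z)$. By (4.1) and (4.3), every point of $\frac12(Z(y+z)+x')$ is within $C(w(y)+\|z\|^2)$ of $Z(y)$. Hence, for some $C_0=C_0(n,K)\ge1$,

$$w(y+z)\le C_0\big(w(y)+\|z\|^2\big)\quad\text{for all }y,z.\tag{4.4}$$

*Step 2: a smooth approximate centre.* Choose any selection $k$ of $Z$. If $\bar z=0$, then (4.1) and (4.3) give

$$\Big\|\sum\lambda_jk(y+z_j)-k(y)\Big\|\le C\big(w(y)+\operatorname{Var}(z)\big).$$

Lemma 2.2, applied to each coordinate, gives a map $c$ with $[c]\le C$ and $\|c-k\|\le Cw$. Therefore

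$$\tilde Z(y):=Z(y)-c(y)\subset Cw(y)B_{\mathbb R^n}.$$

By (2.2), $\tilde Z$ satisfies the distance estimate in (4.1) with $C$ and $2$ in place of $K$ and $\rho$. So it also satisfies (4.2). For $x\in\tilde Z(y)$ and $x'\in\tilde Z(y+z/t)$, (4.4) gives $\|x-x'\|\le C(w(y)+\|z\|^2/t^2)$. Insert this in (4.2), then exchange $y$ and $y+z$ and use (4.4) again. The result is

$$d_H\big(\tilde Z(y+z),\tilde Z(y)\big)\le C\big(t\,w(y)+\|z\|^2/t\big),\qquad0<t\le1.\tag{4.5}$$

This has two consequences. First, the increments of $p-c$ obey a bound of the same form. Lemma 2.2 with small $t$ therefore gives, for each $\varepsilon\in(0,1)$, a map $u_0$ such that

$$\|u_0-p\|\le\varepsilon w,\qquad[u_0]\le C/\varepsilon.\tag{4.6}$$

Second, there is $\theta=\theta(n,K)>0$ such that $\|z\|^2\le\theta w(y)$ implies $|w_i(y+z)-w_i(y)|\le w(y)/4$ for all $i$. The sets $U_i=\{y:w_i(y)=w(y)\}$ cover $Y$, and it follows that

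$$d(y,U_i)^2<\theta w(y)\ \Longrightarrow\ w_i(y)\ge w(y)/2>0.\tag{4.7}$$

*Step 3: an error bound on central slices.* Assume $4n\rho\le\gamma$, with $\gamma$ from Lemma 2.4, and put $A_0=2+2\sqrt n/\gamma$. Suppose that $w_i(y)\ge w(y)/2>0$ and $\|u-p(y)\|\le\gamma w(y)$. For the hyperplane $H=u+e_i^\perp$ we claim that

$$d(x,Z(y)\cap H)\le A_0\,d(x,Z(y))\quad\text{for all }x\in H.\tag{4.8}$$

Let $q\in Z(y)$ and $h=d(q,H)>0$. By Lemma 2.4, $Z(y)$ has a point $q^-$ on the other side of $H$, at distance at least $\gamma w(y)$ from $H$. Thus $q'=(1-t)q+tq^-$ lies in $H$ for some $t\in(0,1)$ with $t\le h/(\gamma w(y))$. We have $\|q'-q\|\le\sqrt n\,h/\gamma$, and (4.1) gives

$$d(q',Z(y))\le\rho\,t\,n\,w(y)^2\le h/2.$$

So some $q_1\in Z(y)$ satisfies $d(q_1,H)\le h/2$ and $\|q_1-q\|\le(\sqrt n/\gamma+1/2)h$. Iterating, we obtain $d(q,Z(y)\cap H)\le(A_0-1)\,d(q,H)$. Taking $q$ nearest to $x$ proves (4.8).

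*Step 4: tolerances.* Define

$$\psi_0(y)=2KC_0\varepsilon\inf_{y'}\big\{w(y')+\|y-y'\|^2\big\},\qquad\psi_i=\min\{2\psi_{i-1},\,d(\cdot,U_i)^2\}\quad(1\le i\le n),$$

where $d(\cdot,\emptyset)=\infty$. By (4.4), $2K\varepsilon w\le\psi_0\le2KC_0\varepsilon w$. Fix $\varepsilon=\varepsilon(n,K)$ so small that

$$2KC_0\varepsilon\le1,\qquad2^n\psi_0\le\theta w,\qquad\varepsilon w+2^{n+1}A_0\psi_0\le\gamma w.\tag{4.9}$$

Each $\psi_i-2^i\|\cdot\|^2$ is concave, and $0\le\psi_i\le2^i\psi_0$. Moreover $\psi_n=0$, because the $U_i$ cover $Y$. If $2n\rho\le\varepsilon$, then (4.1), (A2) and (4.6) yield

$$f(y,u_0(y))\le\rho n\,w(y)^2+K\varepsilon w(y)\le\psi_0(y).$$

We shall construct $u_1,\dots,u_n$ such that

$$f(y,u_i(y))\le\psi_i(y),\qquad\|u_i-u_{i-1}\|\le2A_0\psi_{i-1},\qquad[u_i]\le C.\tag{4.10}$$

Then $s=u_n$ is the required selection.

*Step 5: the $i$th correction.* Suppose that $u=u_{i-1}$ has been constructed. Write $\psi=\psi_{i-1}$, $\chi=\psi_i$, $R=2A_0\psi$ and $E=e_i^\perp$. By (4.6), (4.9) and (4.10), we have $\|u-p\|\le\gamma w$ and $R\le1$. In particular $u$ is bounded, and it is $C$-Lipschitz by (2.2). On $Y\times E$ define

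$$g(y,v)=\max\{0,\ f(y,u(y)+v)-\chi(y),\ \|v\|-R(y)\}.$$

By (2.1), (2.2) and (A2), the function $f(y,u(y)+v)$ is $(C,2\rho)$-convex. Hence so is $g$. Also, $g$ is $K$-Lipschitz in $v$.

Assume $36A_0\rho\le1$. We claim that the zero set $S(y)$ of $g(y,\cdot)$ is nonempty and that

$$d(v,S(y))\le A_1g(y,v)\quad(v\in E),\qquad A_1:=1+32A_0(1+K).\tag{4.11}$$

Fix $y$ and omit it from the notation. If $\psi=0$, then $u\in Z$, $S=\{0\}$ and $g(v)\ge\|v\|$, so the claim holds. If $\psi>0$, we check the hypotheses of Lemma 2.3 for $\phi(v)=f(y,u+v)$, $\Omega=E$ and $A=2A_0$. Recall that $\phi(0)\le\psi$.

Suppose first that $\chi=2\psi$. Take $v_0=v'=0$. For $v\in RB_E$ with $\phi(v)>\chi$ we have $\|v\|\le2A_0\psi\le2A_0(\phi(v)-\phi(0))$ and $\|v\|\le1$, as required.

Suppose next that $\chi<2\psi$. Then $d(y,U_i)^2<2\psi\le\theta w$. By (4.7) and (4.8), the set $T=\{v\in E:\phi(v)=0\}$ satisfies $d(v,T)\le A_0\phi(v)$ on $E$. Take $v_0\in T$ nearest to $0$, so that $\|v_0\|\le R/2$. For $v\in RB_E$ take $v'\in T$ nearest to $v$, so that $\|v-v'\|\le\min\{3/2,A_0\phi(v)\}$.

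In both cases Lemma 2.3 gives $d(v,S)\le32A_0g(v)$ on $RB_E$. The projection $v_1$ of an arbitrary $v$ on $RB_E$ satisfies $\|v-v_1\|\le g(v)$ and $g(v_1)\le(1+K)g(v)$. This proves (4.11).

Thus, for small $\rho$, the function $A_1g$ is $(K_i,2A_1\rho)$-admissible on $Y\times E$, where $K_i$ depends only on $n$, $K$ and $i$. If $2A_1\rho\le\rho_{n-1}(K_i)$, the induction hypothesis gives a selection $v$ of $S$ with $[v]\le M_{n-1}(K_i)$. Then $u_i=u+v$ satisfies (4.10). ∎

The case $\rho=0$ is a vector-valued form of Result II.

**Corollary 4.1.** *Let $Y$ be a Hilbert space. Let $G:Y\rightrightarrows\mathbb R^n$ be weakly convex with constant $\sigma>0$, with nonempty closed values and bounded range. Then $G$ has a $C^{1,1}$ selection $s$ with $[s]\le c_n\sigma$, where $c_n$ depends only on $n$.*

*Proof.* Let the range lie in $RB_{\mathbb R^n}$, and put $\tilde G(y)=R^{-1}G(\sqrt{R/\sigma}\,y)$. This multifunction is weakly convex with constant $1$, so $d(x,\tilde G(y))$ is $(1,0)$-admissible. Apply Theorem 4.1 and scale back; one may take $c_n=M_n(1)$. ∎

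We now let $X$ be arbitrary and $Y=\mathbb R^m$. The selection will solve a vector-valued obstacle problem (compare [8] for fixed smooth targets). Bounding the Laplacian in such problems is classical [4], and following an averaged Hessian through the scales is in the spirit of [1]. The square root appears because the constraint force is almost orthogonal to that Hessian.

**Theorem 4.2.** *For each $m\ge1$ and $K\ge1$ there are $\rho_*>0$ and $M<\infty$ with the following property. Let $X$ be any Hilbert space, and let $f$ be $(K,\rho)$-admissible on $\mathbb R^m\times X$, with $\rho\le\rho_*$ and with zero sets satisfying (3.2). Then $Z$ has a $C^1$ selection $s$ such that*

$$\|s'\|_\infty\le M,\qquad\|s'(y)-s'(y')\|\le M\omega_{1/2}(\|y-y'\|)\quad\text{for all }y,y'.$$

*If $m=1$, then also $[s]\le M$.*

*Proof.* Constants depend only on $m$ and $K$. Let $P_t=e^{t\Delta}$ be the heat semigroup and $\Gamma_t$ its kernel. We use the standard bounds $\|D^jP_tg\|_\infty\le Ct^{-j/2}\|g\|_\infty$ for $j\le3$.

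*Step 1: a penalized problem.* Put $\Lambda=20mK$ and assume $4\Lambda\rho\le1$. On $L^2(\mathbb R^m;X)$ consider

$$J_0(s)=\int\Big(\tfrac12\sum_i\|\partial_is\|^2+(\tfrac12-\Lambda\rho)\|s\|^2\Big),\qquad J_1(s)=\int\big(f(y,s(y))+\rho\|s(y)\|^2\big)\,dy,$$

where $J_0=\infty$ outside $H^1$. The functional $J_0$ is lower semicontinuous and strongly convex. We have $f(y,x)\le K(\|x\|+1)$ everywhere, and $f(y,x)\le K\|x\|^2$ for $\|y\|\ge2$ by (3.2). So the convex functional $J_1$ is bounded on bounded sets, and hence continuous.

Let $s$ minimize $J_0+\Lambda J_1$. The sum rule gives $\zeta\in\partial J_1(s)$ with $\Delta s=(1-2\Lambda\rho)s+\Lambda\zeta$. With $\xi=\zeta-2\rho s$, this reads

$$\Delta s=s+\Lambda\xi.\tag{4.12}$$

In the subgradient inequality for $J_1$, replace $s$ by a constant $x$ on small balls about an $L^2$-Lebesgue point of $(s,\zeta)$. In the limit we find that, for almost every $y$,

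$$f(y,x)\ge f(y,s(y))+\langle\xi(y),x-s(y)\rangle-\rho\|x-s(y)\|^2\quad\text{for all }x\in X.\tag{4.13}$$

In particular $\|\xi\|_\infty\le K$, by (A2). Since $s=-\Lambda\int_0^\infty e^{-t}P_t\xi\,dt$, the map $s$ is $C^1$, and

$$\|s\|_\infty\le\Lambda K,\qquad\|s'\|_\infty\le\ell,\qquad\|\Delta s\|_\infty\le2\Lambda K,\tag{4.14}$$

with $\ell=\ell(m,K)$. Integrating $\partial_tP_ts=P_t\Delta s$ and its derivatives over $(0,t)$ or $(t,1)$ gives, for $0<t\le1$,

$$\|P_ts-s\|_\infty\le Ct,\qquad\|(P_ts)'-s'\|_\infty\le C\sqrt t,\qquad\|D^3P_ts\|_\infty\le C/\sqrt t.\tag{4.15}$$

From now on assume also that $\rho\ell^2\le1$ and $\rho(\Lambda K+1)\le1/2$.

*Step 2: the penalty is exact.* Let $\phi(y)=f(y,s(y))$. Being Lipschitz and square integrable, $s$ tends to zero at infinity. So the continuous function $\phi$ has compact support, by (3.2).

The kernel $\Gamma_t$ has variance $2mt$. Jensen's inequality and (A1) therefore give

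$$P_t\phi(y)\ge f(y,P_ts(y))-2mt(K+\rho\ell^2)\ge f(y,P_ts(y))-4mKt.$$

Use (4.13) with $x=P_ts(y)$, subtract $\phi(y)$, divide by $t$ and let $t\to0$. Since $(P_ts-s)/t\to\Delta s$ in $L^2$, we obtain, in the sense of distributions,

$$\Delta\phi\ge\langle\xi,s\rangle+\Lambda\|\xi\|^2-4mK.\tag{4.16}$$

Let $y$ satisfy (4.13) and $\phi(y)>0$, and put $d=d(s(y),Z(y))>0$. For $x\in Z(y)$ we have $\rho\|s(y)-x\|\le1/2$, so (4.13) and (A3) imply

$$\langle\xi(y),s(y)-x\rangle\ge d-\tfrac12\|s(y)-x\|.$$

Letting $\|s(y)-x\|\to d$ gives $\|\xi(y)\|\ge1/2$. As $\|x\|\le1$, it also gives $\langle\xi(y),s(y)\rangle\ge-K$.

By (4.16) and the choice of $\Lambda$, the function $\phi$ is subharmonic on the bounded open set $\{\phi>0\}$. It vanishes on the boundary, so this set is empty by the maximum principle. Thus $s$ is a selection of $Z$. For $m=1$, the bound on $[s]$ is contained in (4.14).

*Step 3: almost orthogonality.* Let $y$ satisfy (4.13), let $z\in\mathbb R^m$, and put $x=\frac12(s(y+z)+s(y-z))$. Since $s$ is a selection, (2.1) gives $f(y,x)\le(K+1)\|z\|^2$. Also $\|x-s(y)\|\le\ell\|z\|$. So (4.13) yields

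$$\langle\xi(y),\,s(y+z)+s(y-z)-2s(y)\rangle\le C\|z\|^2.$$

Take $z=\sqrt t\,v$ with $\|v\|=1$ and $0<t\le1$. By (4.15) and Taylor's formula, the second difference above is within $Ct$ of $t\,D^2P_ts(y)[v,v]$. Hence all eigenvalues of the symmetric matrix

$$\big(\langle\xi(y),\partial_i\partial_jP_ts(y)\rangle\big)_{i,j}$$

are at most $C$. Its trace is $\langle\xi(y),P_t\Delta s(y)\rangle\ge-C$. Thus all its entries are bounded by a constant.

Fix $y_0$, $i$ and $j$, and put $H(t)=\partial_i\partial_jP_ts(y_0)\in X$. The last bound in (4.15) now gives

$$|\langle\xi(y),H(t)\rangle|\le C\big(1+\|y-y_0\|/\sqrt t\big)\quad\text{for almost every }y.$$

By (4.12),

$$\frac12\frac{d}{dt}\|H(t)\|^2=\|H(t)\|^2+\Lambda\int\partial_i\partial_j\Gamma_t(y_0-y)\,\langle\xi(y),H(t)\rangle\,dy\ge-\frac Ct.$$

Since $\|H(1)\|\le C$, integration over $(t,1)$ shows that $\|D^2P_ts\|_\infty\le C(1+\log(1/t))^{1/2}$.

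For $0<r=\|y-y'\|\le1$, take $t=r^2$ and use (4.15) to obtain

$$\|s'(y)-s'(y')\|\le Cr+r\|D^2P_ts\|_\infty\le C\omega_{1/2}(r).$$

For $r>1$ the estimate follows from (4.14). ∎

## 5. Right inverses for a prox-regular multifunction

The following is our theorem of Robinson–Ursescu type.

**Theorem 5.1.** *Let $X$ and $Y$ be nonzero Hilbert spaces, at least one of them finite dimensional. Put $\omega(r)=r$ if $\dim X<\infty$ or $\dim Y=1$, and $\omega=\omega_{1/2}$ otherwise. Let $F:X\rightrightarrows Y$ be closed and prox-regular at $(a,b)\in\mathrm{Gr}(F)$. Then (i) and (ii) below are equivalent.*

*(i) $F$ is metrically regular at $(a,b)$.*

*(ii) There are $\eta,M,t_0>0$ such that, for each $t\in(0,t_0)$, $F$ has a $C^1$ right inverse $s_t:B(b,\eta t)\to a+tB_X$ satisfying*

$$\|s_t'(y)\|\le M,\qquad\|s_t'(y)-s_t'(y')\|\le M\,\omega\big(\|y-y'\|/t\big)\quad\text{for all }y,y'\in B(b,\eta t).$$

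*Proof.* (i)⇒(ii). Take the $(K,Kt)$-admissible function of Proposition 3.1. For small $t$, Theorem 4.1 applies if $\dim X<\infty$, and Theorem 4.2 applies otherwise. Together with (2.2), they give a selection $u$ of $Z$ such that $u'$ is bounded by $C$ and has modulus $C\omega$, with $C$ independent of $t$. By (3.1),

$$s_t(y)=a+t\,u\Big(\frac{y-b}{\eta t}\Big)$$

is a right inverse of $F$ on $B(b,\eta t)$. The estimates follow because $\omega(r/\eta)\le\omega(r)/\eta$.

(ii)⇒(i). We have $B(b,\eta t)\subset F(B(a,2t))$. For small $t$, Result I applies with $\beta=\eta t$ and $\gamma=2t$. ∎

**Remark.** If $a$ is isolated in $F^{-1}(b)$, then $s_t(b)=a$ for small $t$. In general this cannot be required. The convex multifunction $F(x)=\{y\in\mathbb R:|y|\le x\}$ is metrically regular at $(0,0)$, but no right inverse with $s(0)=0$ is differentiable at $0$.

We finally show that the conclusions of Theorem 5.1 are sharp, and that its assumption on the dimensions is necessary.

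**Theorem 5.2.** *Let $X$ and $Y$ be nonzero Hilbert spaces. In each case below there is a closed surjective multifunction $F:X\rightrightarrows Y$, prox-regular and metrically regular at every point of its graph, which has no right inverse of the stated kind on any nonempty open subset of $Y$.*

*(a) For arbitrary $X$ and $Y$: of class $C^2$.*

*(b) For $\dim X=\infty$ and $\dim Y\ge2$: of class $C^1$, with derivative of modulus $M\omega_\beta$ for some $M>0$ and $0\le\beta<1/2$. In particular, none is $C^{1,1}$. Here $F^{-1}$ can be taken weakly convex, with compact convex values and bounded range.*

*(c) For $\dim X=\dim Y=\infty$: Fréchet differentiable at some point. Here $F$ can be taken convex.*

*Proof.* In each case we construct a weakly convex, $d_H$-Lipschitz multifunction $G:Y\rightrightarrows X$ with nonempty closed values. Then $F=G^{-1}$ is closed, surjective, prox-regular and metrically regular, and its right inverses are the selections of $G$.

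(a) Let $\theta:\mathbb R\to\mathbb R$ have a bounded Lipschitz derivative which is nondifferentiable on a dense set. For unit vectors $u\in X$ and $v\in Y$, take $G(y)=\{\theta(\langle y,v\rangle)u\}$.

(b) It suffices to treat $Y=\mathbb R^2$ and $X=\ell^2$. The general case follows by composing with an orthogonal projection and an isometric embedding.

*Construction.* Fix a smooth function $\zeta$ supported in $(-1,1)$, with $\zeta(t)=t$ for $|t|\le1/2$. Put

$$\alpha_k=\frac1{4k},\qquad r_1=1,\qquad r_{k+1}=\alpha_k^2r_k,\qquad g_k(y)=r_k^2\,\zeta(y_2/r_k)\sin(y_1/r_k).$$

Let $\chi_k$ be the even $C^{1,1}$ function on $\mathbb R$ which vanishes for $|t|\ge r_{k+1}+\alpha_kr_k$ and satisfies

$$\chi_k''(t)=\begin{cases}-1/\alpha_k,&|t|<r_{k+1},\\ 1,&r_{k+1}<|t|<r_{k+1}+\alpha_kr_k.\end{cases}$$

Then $0\le\chi_k\le\alpha_k^2r_k^2$ and $|\chi_k'|\le\alpha_kr_k$. Define

$$G_0(y)=\{x\in\ell^2:\ |x_k-g_k(y)|\le\chi_k(y_2)\text{ for all }k\}.$$

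The functions $h_k^\pm(y)=\pm g_k(y)+\chi_k(y_2)$ and their gradients are uniformly $O(r_k)$. So $G_0$ is Lipschitz, with nonempty compact convex values and bounded range.

*Weak convexity.* Consider the second derivative of $h_k^\pm$ along a line with unit direction $(v_1,v_2)$. Where $|y_2|\le r_{k+1}$, we have $g_k(y)=r_ky_2\sin(y_1/r_k)$, and this derivative is at most

$$\alpha_k^2+2|v_2|-v_2^2/\alpha_k\le2\alpha_k.$$

Where $r_{k+1}<|y_2|\le r_k$, it is at most a constant $C$ independent of $k$. Where $|y_2|>r_k$, it vanishes. Thus, almost everywhere on the line, it is at most

$$a_k(y):=2\alpha_k+C\,\mathbf 1_{\{r_{k+1}<|y_2|\le r_k\}}.$$

The strips are disjoint and $(\alpha_k)\in\ell^2$, so $\sigma:=\sup_y\|(a_k(y))_k\|_{\ell^2}$ is finite.

Write $y^\tau=(1-\tau)y+\tau y'$ and $N_t(\tau)=\min\{t,\tau\}-t\tau$. The one-dimensional Green formula gives

$$(1-t)h_k^\pm(y)+th_k^\pm(y')-h_k^\pm(y^t)\le\|y-y'\|^2\int_0^1N_t(\tau)\,a_k(y^\tau)\,d\tau.$$

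For $x\in G_0(y)$ and $x'\in G_0(y')$, the right side therefore bounds the distance from $(1-t)x_k+tx_k'$ to the $k$th interval defining $G_0(y^t)$. Since $\int_0^1N_t=t(1-t)/2$, Minkowski's inequality yields

$$d\big((1-t)x+tx',G_0(y^t)\big)\le\tfrac\sigma2\,t(1-t)\|y-y'\|^2.$$

So $G_0$ is weakly convex.

*Lower bound for selections.* Let $I$ be a compact interval of positive length. Suppose that $s=(s_k)$ is a $C^1$ selection of $G_0$ near $I\times\{0\}$ and that $s'$ has modulus $\omega=M\omega_\beta$, with $\beta<1/2$. Put $\phi(t)=\partial_2s(t,0)$.

For large $k$, compare $\phi_k(t)$ with the difference quotient of $s_k$ between $(t,0)$ and $(t,\alpha_kr_k)$. Since $|s_k-g_k|\le\alpha_k^2r_k^2$, we obtain

$$|\phi_k(t)-r_k\sin(t/r_k)|\le2\alpha_kr_k+\omega(\alpha_kr_k)\quad(t\in I).\tag{5.1}$$

We have $\log(1/r_{k+1})\le2k\log(4k)$, so the right side of (5.1) is $o(r_k)$. Choose $k_0$ such that, for $k>k_0$, it is at most $r_k/4$ and $I$ contains at least $|I|/(4\pi r_k)$ periods $[2\pi jr_k,2\pi(j+1)r_k]$.

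Let $N>k_0$, and let $t_0<\dots<t_J$ be the points of $r_N\mathbb Z$ in $I$. Thus $J\le|I|/r_N$. For $k_0<k\le N$, each of the above periods contains a grid point where $\sin(t/r_k)\ge1/2$ and another where $\sin(t/r_k)\le-1/2$. By (5.1), the values of $\phi_k$ at these two points differ by at least $r_k/2$. Hence

$$\sum_{j=1}^J|\phi_k(t_j)-\phi_k(t_{j-1})|\ge\frac{|I|}{8\pi}.$$

Apply the Cauchy–Schwarz inequality and sum over $k_0<k\le N$:

$$J\,\omega(r_N)^2\ge\sum_{j=1}^J\|\phi(t_j)-\phi(t_{j-1})\|^2\ge\frac{(N-k_0)|I|^2}{64\pi^2J}.$$

Thus $\omega(r_N)\ge r_N\sqrt{N-k_0}/(8\pi)$. But $\omega(r_N)=O(r_N(N\log N)^\beta)$, which is a contradiction for large $N$.

To exclude every open set, enumerate the rationals as $(q_j)$ and put

$$G(y)=\prod_{j\ge1}2^{-j}G_0(y_1,y_2-q_j)\subset\ell^2(\mathbb N\times\mathbb N).$$

This multifunction is again Lipschitz and weakly convex, with compact convex values and bounded range. Every nonempty open set contains a segment $I\times\{q_j\}$, and the preceding argument applies to the $j$th block of a selection.

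(c) Take orthonormal sequences $(u_k)$ in $X$ and $(v_k)$ in $Y$, and let

$$G(y)=\{x\in X:\ \langle x,u_k\rangle\ge|\langle y,v_k\rangle|\text{ for all }k\}.$$

The graph is closed and convex, the values are nonempty, and $G$ is $1$-Lipschitz. Any selection $s$ defined near $y$ satisfies, for small $t>0$,

$$\langle s(y+tv_k)+s(y-tv_k)-2s(y),u_k\rangle\ge2t-2\langle s(y),u_k\rangle.$$

The right side tends to $2t$ as $k\to\infty$. Fréchet differentiability at $y$ would make the left side $o(t)$ uniformly in $k$, which is impossible. ∎

**Remark.** Part (b) shows that Corollary 4.1 fails for multifunctions from $\mathbb R^2$ into $\ell^2$. It also separates prox-regular multifunctions from convex ones, which have local affine right inverses at interior points of the range when $\dim Y<\infty$ [17]. The optimality proved in (b) concerns the exponent $1/2$. We do not know whether $\omega_{1/2}$ can be improved by a factor that grows more slowly than every power of the logarithm.
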